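# On the Throughput Limits of Power Controlled First Come First Serve Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close to one the throughput of power controlled random access can be when packets must be delivered in order of arrival. We use the model of Gore's thesis: Poisson arrivals, a receiver with SINR threshold $\gamma>1$, and users that leave once their packets are decoded. In that model, two power levels and quaternary (idle, success, capture, collision) feedback give a First Come First Serve (FCFS) throughput of 0.5518.

Let powers range from the least decodable power to $\gamma^n$ times that power, with $\gamma$ fixed and $n\to\infty$. First, we show that the best FCFS throughput with quaternary feedback is
$$1-\Theta\big(\sqrt{\ln n}\,/\,n\big).$$
The converse holds for every FCFS algorithm. Next, we show that without the capture symbol the throughput loss rises to order $n^{-2/3}$, up to a factor $(\ln n)^{1/3}$. Finally, the loss falls to $O(1/n)$ if packets may be reordered, or if each success reports the number of transmitters up to four.

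## 1 Introduction

### 1.1 Power Controlled Random Access

On the collision channel, the FCFS splitting algorithm is stable up to 0.4871 packets per slot [3]. A wireless receiver can also decode a packet that is sufficiently stronger than its competitors. The Power Controlled FCFS (PCFCFS) algorithm [1, Chapter 7], [2] exploits this by giving older packets a higher power, and reaches 0.5518.

Two features distinguish that design. Packets are delivered in order of arrival, and the feedback tells a capture apart from the success of a lone packet. The thesis stops at two power levels, partly because of peak power constraints. We ask how far any algorithm with these two features can go with a given peak power.

### 1.2 Motivation

The following informal argument suggests the answer. To decode the oldest packet, an algorithm spreads its $n$ power levels over the arrival times at which that packet may lie. A capture does not reveal when the decoded packet arrived. After $k$ captures, the position of the oldest packet is therefore uncertain by about $\sqrt k$ interarrival times, and the two oldest packets share a level with probability about $\sqrt k/n$.

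The uncertainty can be reset by emptying a window that holds $G$ packets on average. With ternary feedback, detecting the end of the window costs an idle slot, and the loss $\sqrt G/n+1/G$ is of order $n^{-2/3}$ at best. With quaternary feedback, the last packet announces itself by being alone. Only an empty window then costs a slot, so $G$ can be reduced to about $\ln n$.

It is less clear that nothing better is possible. While one packet is delivered at high power, later packets can transmit at low power, so that the feedback carries information about future arrivals at no cost. With six feedback symbols, this does beat the window strategy. Our main task is to prove that with four symbols it gains at most a constant factor.

### 1.3 Overview and Contributions

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 describe and analyze an FCFS algorithm with the losses predicted above.

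Section 6 contains the main result, a lower bound on the loss of all FCFS algorithms. It is tight up to a constant for quaternary feedback, and up to a factor of order $(\ln n)^{1/3}$ for ternary feedback. Thus the capture symbol, which needs no additional feedback bit, changes the exponent of the loss.

Section 7 shows that the quaternary bound fails if either the ordering or the feedback restriction is relaxed. All results are asymptotic in $n$. We do not determine the best throughput with two levels.

## 2 A Review of Related Work

In [4], Pippenger bounds the throughput of the collision channel through the entropy of the feedback. In [5], Molle improves the bound with a genie that reveals selected packets. In [6], the authors bound the throughput of FCFS algorithms by 0.5. These bounds do not apply in the presence of capture, but we borrow both the entropy and the genie ideas.

In [7], Metzner introduces power classes into ALOHA. Under idealized capture, its throughput tends to one as the number of classes grows. Random power levels are optimized in [8], and splitting with capture is analyzed in [9]. These works do not require ordered delivery.

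In [10], the authors select the user of highest priority by mapping priorities to discrete power levels and splitting after a failure. Our procedure FindFirst is a simple version of this idea. Their problem is a single selection, so the growth of uncertainty over successive selections does not arise. The schemes of [11], [12] use interference cancellation, which our receiver does not have.

One step of our converse adapts the rectangle argument for set disjointness under product distributions [13]. The closest work remains [1], [2]. We know of no earlier determination of FCFS throughput as a function of the power range.

## 3 System Model

We follow [1, Section 7.1] and make the following assumptions.

1. **Arrivals.** Time is slotted. Packets arrive in a Poisson process of rate $\lambda$, each at a new user. A user knows its arrival time and has an independent label, uniform on $[0,1]$, which serves as its private randomness.

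2. **Powers.** All users are at the same distance from the receiver. In units of the least power that can be decoded without interference, a user chooses power $0$ or any power in $[1,\gamma^n)$.

3. **Capture.** A packet is decoded if its Signal to Interference and Noise Ratio (SINR) is at least $\gamma>1$. If its power is $p$ and the other packets have total power $I$, this condition reads
$$p\ge 1+\gamma I.\tag{1}$$

4. **Departures.** A user whose packet is decoded is acknowledged and leaves.

5. **Feedback.** After each slot, all users hear $0$ (idle), $1$ (a lone packet decoded), $\mathsf c$ (one of several decoded) or $\mathsf e$ (collision). This is *quaternary* feedback. *Ternary* feedback merges $1$ and $\mathsf c$.

An *algorithm* is any measurable rule that gives the power of a waiting packet as a function of its arrival time, its label and the whole feedback history. It is *FCFS* if packets are almost surely decoded in order of arrival. It is *stable* if the expected average delay of the first $N$ packets is bounded in $N$. A slot is *wasted* if no packet is decoded in it.

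The *loss* of a class of algorithms is one minus the supremum of the rates $\lambda$ at which some member is stable. Let $\delta_4(n)$ and $\delta_3(n)$ be the losses of FCFS algorithms with quaternary and ternary feedback. Throughout, $n$ is a large integer and implied constants may depend on $\gamma$. We rescale arrival times by $\lambda$, so that they have unit rate.

## 4 StaircaseFCFS Splitting Algorithm

### 4.1 Description

Suppose that some packets have distinct *coordinates* in $[0,1)$. To *send a staircase* on an interval $T$, divide $T$ into $n$ equal parts and let the packets in the $i$th part transmit with power $\gamma^{n-i}$. All other packets are silent.

**Algorithm 1: FindFirst**

1. Set $T=[0,1)$ and send a staircase on $T$. If the slot is idle, return "empty".
2. While the last feedback is $\mathsf e$:
   - Replace $T$ by its left half and send a staircase on it.
   - If that slot is idle, replace $T$ by the corresponding right half and send a staircase on it.

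In every non-idle slot, $T$ contains the smallest coordinate, and no packet has a higher power than the packet with that coordinate. By (1), only that packet can be decoded.

For a center $\nu$ and a scale $\sigma$, define
$$\varphi(x)=\frac{\sigma}{\pi(\sigma^2+(x-\nu)^2)},\qquad \Phi_{\nu,\sigma}(x)=\int_0^x\varphi(y)\,dy .$$

**Algorithm 2: StaircaseFCFS**

1. Divide the arrival axis into windows of length $G$. Open a window when it lies entirely in the past and all earlier windows are closed.
2. For $k=1,2,\dots$, call FindFirst on the waiting packets of the window. A packet at position $x\in[0,G)$ has coordinate $\Phi_{\min(k,G),\sqrt G}(x)$.
3. Close the window when a call returns "empty". With quaternary feedback, also close it when the first slot of a call has feedback $1$.

Coordinates increase with arrival time, so the algorithm is FCFS.

### 4.2 Example

Let $\gamma=2$ and $n=4$, and let the coordinates be $0.55$, $0.70$ and $0.95$. The first staircase assigns powers $2,2,1$, which collide. The staircase on $[0,0.5)$ is idle. The one on $[0.5,1)$ assigns powers $8,4,1$, which collide again. Finally, the one on $[0.5,0.75)$ assigns powers $8,1,0$, and the first packet is captured.

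## 5 Throughput Analysis

**Lemma 5.1.** *Suppose that windows of length $G$ take independent, identically distributed numbers $X$ of slots, with $EX\le(1+\eta)G$ and $EX^2<\infty$. Then the algorithm is stable for $\lambda<1/(1+\eta)$.*

*Proof.* The windows form a single server queue with interarrival time $G/\lambda>EX$. A finite second moment of the service time makes the mean waiting times bounded [14]. Alignment with slot boundaries adds at most one slot.

A window holds at most $X$ packets and is independent of its own waiting time. So the expected total delay of its packets is bounded. For $i>2N/G+1$, the probability that window $i$ holds one of the first $N$ packets is exponentially small in $i$. By the Cauchy–Schwarz inequality, these windows contribute a bounded amount. The expected total delay of the first $N$ packets is therefore $O(N)$. ∎

**Lemma 5.2.** *For coordinates $u_1<u_2<\cdots$, let*
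$$V_j=\gamma(1+\gamma)\sum_{i\ge2}\gamma^{-n2^j(u_i-u_1)} .$$
*If $V_j\le1$, FindFirst has at most $j$ collisions. Hence a call with at least one packet wastes at most $2\sum_{j\ge0}V_j$ slots.*

*Proof.* Consider the staircase on the interval of length $2^{-j}$ that contains $u_1$. If the first packet has power $p$, packet $i$ has power at most $p\gamma^{1-n2^j(u_i-u_1)}$. Thus $(1+\gamma)I\le pV_j\le p$. Since $I=0$ or $I\ge1$, condition (1) holds.

The number of collisions is therefore at most the number of $j$ with $V_j>1$. Each collision is followed by at most one idle slot. ∎

**Lemma 5.3.** *Let $\sigma\ge1$, $L\le\min(n,n^{1/3}\sigma)$, $\nu,x\in[0,L]$ and $s\ge n$. With $\Phi=\Phi_{\nu,\sigma}$,*
$$\int_x^L\gamma^{-s(\Phi(y)-\Phi(x))}dy=O\!\left(\frac1s\Big(\sigma+\frac{(x-\nu)^2}{\sigma}\Big)\right).$$

*Proof.* On $[x,x+\sigma]$ we have $\varphi\ge\varphi(x)/3$, so this range contributes at most $3/(s\varphi(x)\ln\gamma)$. Beyond it, the integrand is at most $\gamma^{-s\sigma\varphi(x)/3}$, and $\sigma\varphi(x)\ge1/(2\pi s^{2/3})$. The remaining contribution is at most $s\gamma^{-s^{1/3}/(6\pi)}=O(1/s)$. ∎

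**Theorem 5.4.** $\delta_4(n)=O(\sqrt{\ln n}/n)$ *and* $\delta_3(n)=O(n^{-2/3})$.

*Proof.* Let $1\le G\le n^{2/3}$, and let $x_1<\dots<x_M$ be the packets of a window. Given a packet at $x$, its index is one plus a Poisson variable of mean $x$. Hence
$$E\sum_{k\le M}(x_k-k)^2=\int_0^G(x+1)\,dx=O(G^2).$$

Given $x_k$, the later packets form a Poisson process. Also $|x_k-\min(k,G)|\le|x_k-k|$. Lemma 5.3 with $s=n2^j$ now shows that the sum of $V_j$ over all calls has expectation $O(G^{3/2}/(n2^j))$. By Lemma 5.2, the nonempty calls waste $O(G^{3/2}/n)$ slots on average. Moreover, the largest number of collisions in a call has a geometric tail, which gives $EX^2<\infty$.

With ternary feedback, closing the window costs one more slot. Taking $G=n^{2/3}$ gives $\eta=O(n^{-2/3})$ in Lemma 5.1.

With quaternary feedback, the last packet is alone in the first slot of its call. The extra slot is then needed only if $M=0$, which has probability $e^{-G}$. Taking $G=\ln n$ gives $\eta=O(\sqrt{\ln n}/n)$. ∎

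## 6 Limitations of FCFS Algorithms

The proof has three parts. We first show that an algorithm with few wasted slots rarely hears the feedback $1$. We deduce that it cannot concentrate its power levels near the oldest packet. Finally, we show that this forces ties. Each part uses an *observer* who knows more than the feedback. The observers serve only the analysis and do not affect the algorithm.

### 6.1 Preliminaries

Fix a small constant $a>0$, and put
$$\varepsilon=\frac{a\sqrt{\ln n}}{n}\ \text{ (quaternary)},\qquad \varepsilon=\frac{a}{n^{2/3}(\ln n)^{1/3}}\ \text{ (ternary)},\qquad h=2\varepsilon\ln\frac1\varepsilon .$$
Suppose that an FCFS algorithm is stable at some $\lambda>1/(1+\varepsilon)$. Packet $N$ arrives at mean time $N/\lambda$, and its mean delay is bounded along infinitely many $N$. Thus there are arbitrarily large $N$ for which the expected number of wasted slots before the $N$th delivery is at most $\varepsilon N$.

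Fix such an $N$. Let $P$ be the true law, and let $\bar P$ and $\bar E$ denote probability and expectation averaged over $k=1,\dots,N$. We look at most $n$ indices ahead. The resulting boundary terms vanish as $N\to\infty$ and are omitted. The notation $o(1)$ refers to $n\to\infty$.

Packets with their labels form a unit Poisson process $x_1,x_2,\dots$ in the strip $[0,\infty)\times[0,1]$. Order, differences and rounding refer to the first coordinate, $|\cdot|$ of a set is its area, and $x_0=0$.

*Step $k$* consists of the slots after delivery $k-1$, up to and including delivery $k$. Its feedback is a possibly empty word $z_k$ over $\{0,\mathsf e\}$, followed by $b_k\in\{1,\mathsf c\}$. With ternary feedback, we always write $b_k=\mathsf c$. Let $\beta=\bar P(b_k=1)$, and note that $\bar P(z_k\ne\emptyset)\le\varepsilon$.

The *level* of power $p>0$ is $1+\lfloor\log_\gamma p\rfloor$, and silence has level $0$. Each feedback history determines a level function from the strip to $\{0,\dots,n\}$, with bounded support. Let $g_k$ and $f_k$ be the level functions in the first and last slots of step $k$, and let $S_k=\{f_k>0\}$. By (1) and the FCFS property, almost surely
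$$x_k\in S_k,\qquad f_k(x_j)<f_k(x_k)\quad\text{for all }j>k.\tag{2}$$
With quaternary feedback, $b_k=1$ exactly when $S_k$ contains no packet after $x_k$. Call step $k$ *tight* if $x_{k+1}\notin S_k$.

We shall compare $P$ with simpler laws $Q$. If $X$ has the same law under both and $Z$ takes countably many values, the relative entropy of the two laws of $(X,Z)$ satisfies
$$D(P\|Q)=E\ln\frac{P(Z\mid X)}{Q(Z\mid X)}\le E\ln\frac1{Q(Z\mid X)}.\tag{3}$$

**Lemma 6.1.** *Let $P,Q$ be laws of $(Y_1,\dots,Y_N)$ with $D(P\|Q)\le\kappa N$. Let $d_k^r$ be the total variation distance between their conditional laws of $(Y_k,\dots,Y_{k+r-1})$ given $Y_1,\dots,Y_{k-1}$. Then $\bar E\,d_k^r\le\sqrt{r\kappa}$.*

*Proof.* The chain rule splits $D(P\|Q)$ into $N$ nonnegative terms. The expected relative entropy of the two conditional laws is a sum of $r$ consecutive terms, so its average is at most $r\kappa$. Apply the inequalities of Pinsker and Jensen. ∎

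### 6.2 Frequency of Lone Successes

The *first observer* keeps a set of known waiting packets, called *witnesses*. Let $W_k$ be this set after step $k$, with $W_0=\emptyset$. In step $k$ it learns $z_k$ and $x_k$, and removes $x_k$ from the set if present. It then determines $b_k$ as follows.

- If $S_k$ contains a remaining witness, then $b_k=\mathsf c$.
- Otherwise it *scans* $S_k$ rightward from $x_k$. The first packet found becomes a witness, and $b_k=\mathsf c$. If none is found, then $b_k=1$.

With ternary feedback, no scans are made and there are no witnesses. Let $Y_k$ be all that the observer learns in step $k$.

Under $Q$, run the same procedure with the words $z_k$ independent of each other and of the arrivals, and with $Q(z_k=z)=(1-\varepsilon)(\varepsilon/2)^{\text{length}(z)}$. The sets $S_k$ are computed from this fictitious history. By (3) and data processing,
$$D(P\|Q)\le N\big(-\ln(1-\varepsilon)+\varepsilon\ln(2/\varepsilon)\big)\le hN.$$

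Let $U_k$ be the unscanned part of the strip to the right of $x_k$. Every search stops at the first packet it meets. The strong Markov property of the Poisson process therefore gives the following fact.

> **(M)** Under $Q$, given $Y_1,\dots,Y_k$, the packets after $x_k$ consist of $W_k$ and a unit Poisson process on $U_k$.

**Lemma 6.2.** *Let $J=\lfloor(\ln n)/100\rfloor$. With quaternary feedback, $\beta\le2/J$ for large $n$.*

*Proof.* Call step $k$ *unsupported* if $S_k\cap W_{k-1}=\emptyset$. Under $P$,
$$\#W_k-\#W_{k-1}+\mathbf 1[b_k=1]\le\mathbf 1[\text{step }k\text{ is unsupported}].\tag{4}$$
Indeed, a scan either adds a witness or yields $b_k=1$. A supported step makes a scan only after removing the witness $x_k$.

Call an unsupported step $k$ *bad* if one of the steps $k,\dots,k+J-1$ is tight. If it is not bad, these $J$ steps all end in $\mathsf c$, and each scan among them finds the very next packet. The left side of (4), summed over these steps, is then at most one. Cut out such blocks greedily from left to right, and apply (4) to the other steps. Since the number of witnesses is nonnegative,
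$$\beta\le1/J+\bar P(\text{step }k\text{ is bad}).\tag{5}$$

To bound the last term, condition on $Y_1,\dots,Y_{k-1}$. Write $y_j=x_{k+j-1}$ and $d=d_k^{J+1}$. Let $S^j$ be the support of the level function used after the present history followed by $j-1$ symbols $\mathsf c$. If step $k$ is unsupported and $z_k=\emptyset$, then $S^1\cap W_{k-1}=\emptyset$. Assume the latter.

Let $\rho$ be the $Q$-probability that some step $i\in\{k,\dots,k+J-1\}$ has $z_i\neq\emptyset$ or $x_i\notin S_i$. By (2), $\rho\le J\varepsilon+d$. Define
$$s_j=\rho+\sum_{i=1}^{j}Q(y_{i+1}\notin S^i).$$
As long as the words are empty and $y_{i+1}\in S^i$, the feedback is $\mathsf c$ and the sets used are $S^1,S^2,\dots$. Therefore
$$Q(y_j\notin S^j)\le s_{j-1},\qquad Q(\text{one of the }J\text{ steps is tight})\le s_J.\tag{6}$$

Put $A=20J$, and suppose that $\rho<e^{-A}$. Let $\mu(x)$ be the area of $U_{k-1}$ to the left of $x$. If $v$ is the leftmost witness, then $y_1=v\notin S^1$ with probability $e^{-\mu(v)}$. By (6), $\mu(v)>A$.

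Thus no witness precedes any point of the region $\{x\in U_{k-1}:\mu(x)\le A\}$. By (M), $y_j$ has density $e^{-\mu}\mu^{j-1}/(j-1)!$ on that region. The density of $y_{j+1}$ there is at most $A/j$ times as large. For $j\le J$, the probability that $y_{j+1}$ lies outside the region is at most
$$\Pr(\mathrm{Poisson}(A)\le J)\le e^{-A}(eA/J)^J\le e^{-16J}.$$
Hence $s_j\le(1+A/j)s_{j-1}+e^{-16J}$, and
$$s_J\le\binom{A+J}{J}(J+1)e^{-16J}\le(21e)^Je^{-15J}\le e^{-10J}.$$

The conditional $P$-probability of a tight step is thus at most $e^{-10J}+d$ when $\rho<e^{-A}$. Otherwise it is trivially at most $e^A\rho$. By Lemma 6.1,
$$\bar P(\text{step }k\text{ is bad})\le\varepsilon+e^{-10J}+2e^{A}\Big(J\varepsilon+\sqrt{(J+1)h}\Big).$$
Since $e^A\le n^{1/5}$ and $h=n^{-1+o(1)}$, this is $O(n^{-1/10})$. The lemma follows from (5). ∎

### 6.3 Spread of the Power Levels

Let $m=\lfloor J/16\rfloor$ with quaternary feedback, and $m=\lfloor1/(64h)\rfloor$ with ternary feedback. In both cases,
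$$m\to\infty,\qquad m\beta\le\tfrac18,\qquad mh\le\tfrac1{64},\qquad m\varepsilon=o(1).\tag{7}$$
Put $w=\lceil m^{2/3}\rceil$ and $K=\lceil8(n+1)/\sqrt m\rceil$.

A *cell* is a set $[i,i+1)\times[0,1]$ with $i$ an integer. Let $B_k$ be the cell that starts at $\lceil x_{k-1}\rceil$. For a level function $g$ and a cell $B$, define the quartiles
$$l^-(B)=\min\{l:|B\cap\{g\le l\}|\ge\tfrac14\},\qquad l^+(B)=\max\{l:|B\cap\{g\ge l\}|\ge\tfrac14\}.$$
The levels in $[l^-,l^+]$ cover at least half of $B$. We call $B$

- *flat* if $l^+(B)-l^-(B)<K$;
- *shadowed* if one of the next $w$ cells $B'$ has $l^+(B')\ge l^-(B)$;
- *steep* if it is neither flat nor shadowed.

Among $w+1$ consecutive cells, the steep ones have disjoint ranges $[l^-,l^+]$. Hence
$$\text{at most }(n+1)/K\le\sqrt m/8\text{ of any }w+1\text{ consecutive cells are steep.}\tag{8}$$
The cell $B_k$ is always classified with respect to $g_k$.

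**Lemma 6.3.** $\bar P(\text{step }k\text{ is tight})=o(1)$ *and* $\bar P(B_k\text{ is shadowed})=o(1)$.

*Proof.* The *second observer* learns only $Y_k=(x_k,z_k,b_k)$. Under its reference law $Q$, the $z_k$ are drawn as before, and the $b_k$ are independent of everything else with $Q(b_k=1)=\beta$. By (3), Lemma 6.1 applies with $\kappa=h+H(\beta)$, where $H$ is the binary entropy. By (7), $\kappa=O((\ln m)/m)$, so $w\kappa=o(1)$.

Condition on $Y_1,\dots,Y_{k-1}$, which fixes $g_k$ and $B_k$. Under $Q$, the packets after $x_{k-1}$ are Poisson. Let $\rho$ be $d_k^{2w+1}$ plus the conditional $P$-probability that $z_k\ne\emptyset$. Then $\bar E\rho=o(1)$. By (2), the event
$$\mathcal V=\{g_k(x_j)\ge g_k(x_k)\text{ for some }k<j\le k+2w\}$$
has $Q(\mathcal V)\le\rho$.

In particular, $Q(g_k(x_k)=0)\le\rho$. At distance $t$ from $x_{k-1}$, the densities of $x_k$ and $x_{k+1}$ are $e^{-t}$ and $te^{-t}$. The Cauchy–Schwarz inequality gives $Q(g_k(x_{k+1})=0)\le\sqrt{2\rho}$. So step $k$ is tight with conditional $P$-probability at most $\rho+\sqrt{2\rho}$, which proves the first claim.

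Now let $B_k$ be shadowed by $B'$. With $Q$-probability at least $\frac14e^{-2}(1-e^{-1/4})$, packet $x_k$ lies in $B_k$ at level at most $l^-(B_k)$, and $B'$ holds a packet at level at least $l^+(B')$. Then $\mathcal V$ occurs, unless more than $2w$ packets lie within distance $w+2$ after $x_{k-1}$. That exception has probability $o(1)$. Thus $\rho$ is bounded away from zero whenever $B_k$ is shadowed, and Markov's inequality proves the second claim. ∎

**Lemma 6.4.** $\bar P(B_k\text{ is flat})\ge5/8-o(1)$.

*Proof.* By Lemma 6.3, it suffices to bound the frequency of steep cells by $3/8+o(1)$. We return to the first observer.

Call $x_i$ *remote* if it is found by a scan in a step $j<i-1$. Such a step is tight and finds only one packet. So $\bar P(x_k\text{ is remote})=o(1)$. Every member of $W_k$ other than $x_{k+1}$ is remote.

Condition on $Y_1,\dots,Y_k$. Let $g$ be the level function used after the present history followed by $m$ symbols $\mathsf c$. Let $F$ be the set of points $x$ within distance $w/3$ of $x_k+m$ for which the cell starting at $\lceil x\rceil$ is steep for $g$. By (8), $|F|\le\sqrt m/8$.

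If $B_{k+m+1}$ is steep, at least one of the following events occurs.

1. Some feedback in steps $k+1,\dots,k+m$ differs from $\mathsf c$.
2. $|x_{k+m}-x_k-m|>w/3$.
3. Packet $x_{k+m}$ is remote, or more than $m/4$ of $x_{k+1},\dots,x_{k+m}$ are remote.
4. $x_{k+m}\in F\cap U_k$, and at most $m/4+1$ members of $W_k$ precede it.

The first event has average probability at most $m(\varepsilon+\beta)\le1/8+o(1)$. The second has probability at most $9m/w^2=o(1)$ by Chebyshev's inequality. The third has average probability $o(1)$ by Markov's inequality.

For the fourth, (M) shows that the $Q$-density of $x_{k+m}$ at $x\in U_k$ is $e^{-\mu}\mu^r/r!$. Here $\mu$ is the area of $U_k$ before $x$, and $r$ is $m-1$ minus the number of witnesses before $x$. On the event in question $r\ge m/2$, so the density is at most $1/\sqrt{2\pi r}\le1/\sqrt m$. The event thus has $Q$-probability at most $1/8$. By Lemma 6.1 and (7), its average $P$-probability is at most $1/8+\sqrt{mh}\le1/4$. ∎

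### 6.4 Frequency of Ties

For Poisson packets, a flat cell produces a tie with probability $\Omega(1/K)$. This is far below the error in Lemma 6.1, so the estimate cannot be transferred directly to $P$. Instead, we split the packets into two conditionally independent families.

**Lemma 6.5.** *Two parties hold independent real random variables $X$ and $X'$ with known laws. Let $q=\min\{\Pr(X>X'),\Pr(X\le X')\}$. They can decide whether $X>X'$ by an almost surely finite exchange of messages whose entropy is at most $13q^{1/4}$. Each message depends only on the sender's variable and on earlier messages.*

*Proof.* If $q=0$, no message is needed. Otherwise put $\theta=\sqrt q$.

If $\Pr(X>X')=q$, choose $t$ with $\Pr(X>t)\le\theta\le\Pr(X\ge t)$. Independence gives $\Pr(X'<t)\le\theta$. The parties announce whether $X>t$ and whether $X'<t$.

In the other case, choose $t$ with $\Pr(X<t)\le\theta\le\Pr(X\le t)$, so that $\Pr(X'\ge t)\le\theta$. The parties announce whether $X<t$ and whether $X'\ge t$.

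Each announcement has entropy at most $2\sqrt\theta$, and two negative answers settle the question. In the remaining event, of probability at most $2\theta$, the parties use the standard median search. In each round, both announce whether their variable is below, at or above a conditional median of $X$. The variables stay conditionally independent, so each round settles the question with probability at least $1/2$. The total entropy is at most $4\sqrt\theta+2\theta\cdot2\ln9\le13q^{1/4}$. ∎

**Lemma 6.6.** *For large $n$, $\varepsilon\ge2\cdot10^{-4}/K$.*

*Proof.* Color the packets red or blue by independent fair coins. At the start of step $k$, the *third observer* learns $x_k$ and its color. In each slot of the step, it then knows the power $p$ of $x_k$. Let $I_r$ and $I_b$ be the total powers of the later red and blue packets. Only $x_k$ can be decoded, so the feedback is determined by the answers to two questions:
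$$I_r>-I_b\,?\qquad\qquad I_r>(p-1)/\gamma-I_b\,?$$
With ternary feedback, the first question is asked only if $p=0$. Each question is settled by Lemma 6.5, applied to the conditional laws given the observer's record. The observer records all messages.

The lemma applies because the unrevealed red and blue packets remain conditionally independent. Given the revealed packets and their colors, they are independent Poisson processes. Prescribing the messages so far imposes one condition on the red process and a separate condition on the blue process, which preserves independence.

In a slot with feedback $\mathsf c$, the first question, if asked, has answer yes, and the second has answer no. So the parameter $q$ of a question is at most the conditional probability that its slot has feedback other than $\mathsf c$. The expected sum of these parameters is at most $2(\varepsilon+\beta)N$, and the expected number of questions is at most $4N$. By Hölder's inequality, the total conditional entropy of the messages is $O((\varepsilon+\beta)^{1/4})N=o(1)N$.

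Let $Y_k$ consist of $x_k$, its color and the messages of step $k$. Under $Q$, draw each packet and color afresh from the colored Poisson law. Draw the messages of each step from their $P$-conditional law given the preceding record. Then (3) bounds $D(P\|Q)$ by the entropy just computed, and Lemma 6.1 gives $\bar E\,d_k^1=o(1)$. With Lemma 6.4, this shows that
$$\bar P\big(B_k\text{ is flat and }d_k^1\le0.01\big)\ge\tfrac12 .$$

Condition on such a record $Y_1,\dots,Y_{k-1}$. Let $l$ range over the at most $K$ levels in $[l^-(B_k),l^+(B_k)]$. Let $r_l$ be the probability that $x_k$ is red and lies in $B_k\cap\{g_k=l\}$, and define $r_l'$ likewise for blue. Under $Q$, these two probabilities are equal, and their sum over $l$ is at least $e^{-2}/4$. Hence, under $P$,
$$\sum_l\min(r_l,r_l')\ge e^{-2}/4-0.01>0.02 .$$

The oldest undelivered red packet has level $l$ with probability at least $r_l$. The oldest undelivered blue packet has level $l$ with probability at least $r_l'$. By independence, their levels are equal with probability at least
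$$\sum_lr_lr_l'\ge(0.02)^2/K.$$
One of the two packets is $x_k$. By (2), the first slot of step $k$ is then wasted. Averaging over $k$ proves the lemma. ∎

**Theorem 6.7.** *In the model of Section 3, for fixed $\gamma>1$ and $n\to\infty$,*
$$\delta_4(n)=\Theta\!\left(\frac{\sqrt{\ln n}}{n}\right),\qquad \Omega\!\left(\frac{1}{n^{2/3}(\ln n)^{1/3}}\right)\le\delta_3(n)\le O\!\left(\frac1{n^{2/3}}\right).$$

*Proof.* The upper bounds are Theorem 5.4. For the lower bounds, Lemma 6.6 and $\sqrt m\le n$ give $\varepsilon=\Omega(\sqrt m/n)$, with a constant independent of $a$.

With quaternary feedback, $m=\Omega(\ln n)$, so $a=\Omega(1)$. With ternary feedback, $m=\Omega(a^{-1}n^{2/3}(\ln n)^{-2/3})$, so $a^{3/2}=\Omega(1)$. Both are false for a sufficiently small $a$. For that $a$ and all large $n$, no FCFS algorithm is stable above $1/(1+\varepsilon)$. ∎

## 7 Discussion

The quaternary bound depends on both the ordering and the feedback alphabet. The first statement below is an SINR counterpart of ALOHA with many power classes [7], [8], included for comparison.

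**Proposition 7.1.** *With quaternary feedback and no ordering requirement, the loss is $O(1/n)$.*

*Proof.* Modify Algorithm 2 with $G=\ln n$ as follows. In call $k$, each waiting packet draws a fresh uniform position in $[0,L)$, where $L=\max(G-k+1,\sqrt G)$. Its coordinate is the value of $\Phi_{0,1}$ at that position. If $R=M-k+1\ge2$ packets remain, Lemma 5.3 bounds $EV_j$ by $O(1/(n2^j))$ times
$$\frac{R(R-1)}{L^2}\int_0^L\Big(1-\frac xL\Big)^{R-2}(1+x^2)\,dx=\frac RL+\frac{2L}{R+1}.$$

We have $|R-L|\le\Delta:=|M-G|+\sqrt G$. The sum of the right side over $k$ is therefore at most $3M+M\Delta/\sqrt G+4\Delta\sqrt M$, which has mean $O(G)$. A window wastes $O(G/n)+e^{-G}$ slots on average, and we conclude as in Theorem 5.4. ∎

**Proposition 7.2.** *Suppose that each successful slot reports whether there were one, two, three or at least four transmitters. Then the FCFS loss is $O(1/n)$.*

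*Proof.* Let a window consist of $n$ segments of length $3$. Clear the segments in order by FindFirst, using relative position within the segment as the coordinate. Use staircases with $n'=\lfloor n/2\rfloor$ parts, and multiply their powers by $\gamma^{n'}$. Leave a segment as soon as it is known to have no waiting packet. For each segment, the sum of $V_j$ over its calls has mean $O(1/(n2^j))$. So its nonempty calls waste $O(1/n)$ slots on average.

If the first slot of an ordinary call reports three transmitters, exactly two packets remain in the segment. In the first slot of each of the next two calls, *probe* the first later segment of the window that is not yet probed. That is, let its packets also transmit, with power $1$. They cannot be decoded, and the reported count shows whether that segment is empty. If the slot is a collision, restart the call without the probe. Segments found empty are skipped.

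Call a segment *productive* if it holds at least three packets and $V_0\le1$ in all its calls. Segments are productive independently, with probability $1-8.5e^{-3}-O(1/n)>0.55$.

Suppose that no segment holds more than $n$ packets. Since $1+\gamma n\le\gamma^{n'}$, condition (1) shows that both probes of a productive segment succeed. Segment $i$ is then reached unprobed only if fewer than $i/2$ earlier segments are productive. This has probability exponentially small in $i$. Hence empty segments cost $O(1)$ slots per window on average.

Some segment holds more than $n$ packets with probability $o(1/n)$, and this costs at most $3n$ further slots. A window of length $3n$ thus wastes $O(1)$ slots on average. We conclude as in Theorem 5.4. ∎

## 8 Conclusions

We have determined, up to a constant factor in the loss, how far a large power range can take FCFS random access with quaternary feedback. Reaching throughput $1-\delta$ requires a power range of $\Theta(\delta^{-1}\sqrt{\ln(1/\delta)})$ decibels. Table 1 summarizes the results.

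| Delivery order | Feedback symbols | Loss achieved | Lower bound proved |
|---|---|---|---|
| FCFS | 3 | $O(n^{-2/3})$ | $\Omega(n^{-2/3}(\ln n)^{-1/3})$ |
| FCFS | 4 | $O(\sqrt{\ln n}/n)$ | $\Omega(\sqrt{\ln n}/n)$ |
| FCFS | 6 | $O(1/n)$ | none |
| Arbitrary | 4 | $O(1/n)$ | none |

*Table 1: Throughput loss with power range $\gamma^n$.*

The following questions remain open.

1. Can the factor $(\ln n)^{1/3}$ be removed from the ternary lower bound? It enters through the entropy of the times at which slots are wasted.
2. Do five feedback symbols suffice for an FCFS loss of $O(1/n)$?
3. What is the best FCFS throughput for a small number of levels, and in particular for the two levels of PCFCFS?
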